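# The Price of Locality for Safety Filters: Sharp Noise Rates in Terms of the Network Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local safety filter imitates a centralized Control Barrier Function (CBF) filter using only measurements of its own subsystem. This paper determines how accurate the imitation can be under adversarial measurement noise of small amplitude $\delta$. The setting is a normalized class of contracting linear networks with scalar subsystems, constant disturbances, half-line constraints, and at most $D\ge4$ in-neighbors per subsystem. For each integer $k\ge1$, the least worst-case trajectory deviation of a deterministic local filter is
$$\delta^{\frac{k+2}{k+3}}D^{\frac{k(k-1)}{2(k+3)}}\qquad\text{when}\qquad D^{\frac{(k-1)(k+6)}2}\le \frac1\delta<D^{\frac{k(k+7)}2},$$
up to factors depending only on $k$. Dense networks have rate $\delta^{3/4}$. For fixed $D$, the rate is $\delta^{1-o(1)}$ but at least $\delta e^{c\sqrt{\ln(1/\delta)}}$. The lower bounds hold even if every subsystem knows the entire model. The upper bounds are attained by an exactly safe filter that knows only $\delta$ and $D$. The upper bounds on the deviation extend, on finite horizons, to smooth nonlinear networks with pairwise coupling.

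## I. Introduction

A CBF filter applies the smallest input correction that satisfies a barrier inequality [1]. In a network, this correction depends on states and parameters that a single subsystem does not have. Dall'Anese [2] proposed a two-time-scale filter that replaces them with a local derivative estimate. Its trajectory deviation from the centralized filter is bounded by a multiple of $\epsilon+\bar e$, where $\epsilon$ is the filter time constant and $\bar e$ is the estimation error. For a dirty derivative with time constant $\tau_d$, inserting the usual estimate $\bar e=O(\tau_d+\delta/\tau_d)$ gives order $\sqrt\delta$ at best.

Problem 1 of [2] also asks what is lost when model and state information are withheld. Answering this requires a bound over all local filters. This paper gives one and shows that it is attained. The obstruction comes from the filters themselves: each activation puts a kink in a trajectory, and a cascade of filters can assemble these kinks into an oscillation that a downstream sensor cannot resolve.

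*Prior works.* Ajeyemi and Dall'Anese [3] extend the upper bounds of [2] to coupled quadratic programs in power systems. Model-free barrier methods related to funnel control ensure invariance [4], but do not aim to reproduce the centralized trajectory. Differentiators achieve error of order $\delta^{1-1/m}$ on signals with a bounded $m$th derivative, and this is optimal [5], [6]. The signal to be differentiated here generally has only three bounded derivatives, which suggests the rate $\delta^{2/3}$. All the rates below are better. No earlier degree-dependent lower bound for this problem is known to the author.

Several tools are borrowed. Frequency multiplication and spline generation are familiar for feedforward ReLU networks [7], [8]. Stability of bounded second variation under the positive part is classical [9]. The window selection is a variant of the rules in [10], [11]. Controllers can signal through the plant [12], and this is handled with the entropy bound for Lipschitz functions [13].

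*Contributions.*

*(c1)* A lower bound is proved for all deterministic causal local filters, including those designed with full knowledge of the model.

*(c2)* On the same linear class, a model-free and exactly safe filter matches this bound in each of infinitely many regimes, uniformly in time and network size. The key step is a sharp bound on the complexity of the signal that a filtered network presents to one subsystem.

*(c3)* The deviation bound is extended, on finite horizons, to smooth nonlinear networks with vector-valued subsystems and pairwise coupling.

## II. Preliminaries and System Model

*Notation.* Write $[a]_+=\max\{a,0\}$ and $\Lambda=\ln(1/\delta)$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The *mass* of a distributional derivative on an interval is its total variation as a measure on the interior. Unless stated otherwise, $c,C>0$ are absolute constants that may change between occurrences.

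### A. Network model and safety objectives

In the model of [2], with constant disturbances, subsystem $i$ obeys $\dot x_i=\mathsf F_i(x)+w_i+B_iz_i$ and must satisfy $h_i(x_i)\ge0$. The centralized correction is $z_i=\mathsf d_i(x_i)[-\eta_i(x)]_+$, where
$$\eta_i=\nabla h_i^\top(\mathsf F_i+w_i)+\alpha_i(h_i),\qquad \mathsf d_i=\frac{B_i^\top\nabla h_i}{\|B_i^\top\nabla h_i\|_2^2}.$$
The resulting *ideal* trajectory is $x_s$. For another trajectory $x$ with the same initial state, put $\tilde x=x-x_s$.

Except in Theorem 3, the subsystems are scalar, with $B_i=1$, $h_i(x_i)=x_i$, $\alpha_i(h)=h$, and
$$\dot x=-x+\eta(x)+z,\qquad \eta(x)=Wx+w,\qquad x(0)\in[0,1]^N.\tag{1}$$
Let $\mathcal N_D$ consist of all pairs $(W,w)$, of any size $N$, such that $\|W\|\le\frac12$, $\|w\|\le\frac12$, and each row of $W$ has at most $D$ nonzero entries. These networks satisfy Assumptions 1 and 2 of [2], with $c_{\mathsf F}=-\frac12$. The ideal dynamics are
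$$\dot x_s=-x_s+[\eta(x_s)]_+.\tag{2}$$
They preserve $[0,1]^N$, so $\|\eta(x_s)\|\le1$.

### B. Problem statement

Subsystem $i$ measures $y_i=x_i+\nu_i$, where $\nu_i$ is measurable and $|\nu_i(t)|\le\delta$ for all $t$.

**Definition 1 (Local filter).** A local filter $\Pi$ is a collection of deterministic causal maps $\Pi_i:y_i\mapsto z_i$ with locally integrable outputs. The noise-free scalar loop $\dot x_i=-x_i+g+\Pi_i(x_i)$ must have a solution on $[0,1]$ for every continuous $g$ and every $x_i(0)\in[0,1]$. □

Memory, gain and computation are unrestricted. The filter of [2], driven by a dirty derivative, is an example.

Let $\mathcal E(\Pi;W,w)$ be the supremum of $\|\tilde x(t)\|$ over initial states, noises, closed-loop solutions, and times at which they are defined.

**Problem 1 (Price of locality).** Determine
$$R(\delta,D):=\sup_{(W,w)\in\mathcal N_D}\ \inf_\Pi\ \mathcal E(\Pi;W,w).$$
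The filter is chosen after the network, so it may depend on the whole model. □

**Remark 1 (Communication).** If neighbors share their measurements, $z=[-\eta(y)]_+$ is available. Then $X=\sup_t\|\tilde x(t)\|$ satisfies $X\le X/2+\delta/2$, so $X\le\delta$. Thus $R/\delta$ measures the cost of not communicating. □

## III. Optimal Local Filters

For $D\ge2$, define
$$G_k(\delta,D):=\left(\frac{D^{k(k-1)/2}}{\delta}\right)^{1/(k+3)},\qquad G(\delta,D):=\min_{k\ge1}G_k(\delta,D).$$

### A. Limits of Local Filters

**Theorem 1 (Lower bound).** There are absolute constants $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$:

(a) if $D\ge352$, then $R(\delta,D)\ge c\,\delta\,G(\delta,\lfloor D/176\rfloor)$;

(b) if $D\ge4$, then $R(\delta,D)\ge\delta e^{c\sqrt\Lambda}$.

Both bounds are realized by time $1$, on directed trees with $w=0$ and a single noisy sensor. □

### B. Design of the Filter

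The design uses the following regularity property. Fix an interval $I$ of length one. For $p\in\{2,3\}$, let $e_p(f;n,d)$ be the infimum of
$$\sum_J\ \text{mass of }(f-P_J)^{(p)}\text{ on }J$$
over partitions of $I$ into at most $n$ intervals $J$ and polynomials $P_J$ of degree at most $d$.

**Proposition 1 (Complexity of ideal trajectories).** For every network in $\mathcal N_D$, every ideal trajectory, every $i$, every unit interval $I\subset[0,\infty)$, and all integers $k,n\ge1$,
$$e_3(\eta_i(x_s);n,k+1)<Mn^{1-k},\qquad M:=(28k)^{k(k+1)/2}D^{k(k-1)/2}.\tag{3}$$
□

Fix $k$ and put $d=k+2$. Let $\theta_l=(1-\cos(l\pi/d))/2$ for $0\le l\le d$. Let $c_l$ be the derivative at zero of the $l$th Lagrange polynomial for these nodes. The $c_l$ alternate in sign, so interpolating the Chebyshev polynomial gives $\sum_l|c_l|=2d^2=:\kappa$. For a window length $\tau\le t$, set
$$\hat\eta_{i,\tau}(t):=\frac1\tau\sum_{l=0}^dc_l\Big[y_i(t)-y_i(t-\theta_l\tau)+\int_{t-\theta_l\tau}^t(y_i-z_i)\Big].\tag{4}$$

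With a sufficiently large absolute constant $C_0$, choose
$$\tau_0:=\frac{(\delta/M)^{1/(k+3)}}{C_0\kappa},\qquad\tau_j:=2^{-j}\tau_0\quad(0\le j\le j_{\max}),$$
where $j_{\max}$ is the first index with $\tau_j\le\delta$.

To compute the estimate $\hat\eta_i(t)$, start from zero. For $j=0,\dots,j_{\max}$ in order, skipping indices with $\tau_j>t$, project the current value onto the interval with center $\hat\eta_{i,\tau_j}(t)$ and radius $5\kappa\delta/\tau_j$. The correction is
$$z_i=[-\hat\eta_i]_++p_i,\qquad p_i:=2[2-y_i/\delta]_+.\tag{5}$$
The closed loop is a retarded equation in $(x,\int z)$, globally Lipschitz in the history and measurable in time. It therefore has a unique global solution.

### C. Analysis of the Filter

**Theorem 2 (Upper bound with exact safety).** Let $D\ge2$, $k\ge1$, and $0<\delta\le1/3$. There is a local filter, depending only on $(\delta,D,k)$, such that on every network in $\mathcal N_D$,
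$$x(t)\ge0,\qquad\|\tilde x(t)\|\le(Ck)^k\,\delta\,G_k(\delta,D)\qquad\text{for all }t\ge0.$$
One can use (5) when this bound is less than one, and $z_i=p_i$ otherwise. □

**Corollary 1 (Sharp rates).** Let $D\ge4$ and $0<\delta\le\delta_0$.

(a) If $D^{(k-1)(k+6)/2}\le1/\delta<D^{k(k+7)/2}$, then
$$c^k\,\delta\,G_k(\delta,D)\le R(\delta,D)\le(Ck)^k\,\delta\,G_k(\delta,D).$$

(b) For fixed $D$ and sufficiently small $\delta$, $\ c\sqrt\Lambda\le\ln(R/\delta)\le C\sqrt{\Lambda\ln\Lambda}$.

(c) If $\delta\to0$ with $\ln\Lambda=o(\ln D)$ and $\ln D=o(\Lambda)$, then $\ln(R/\delta)\sim\sqrt{2\Lambda\ln D}$. □

For the class $\mathcal N_D$, these results have three consequences for the trade-offs raised in [2].

*i)* The order $\sqrt\delta$ can be improved to $\delta^{3/4}$ uniformly in the degree, and no further.

*ii)* In each regime, knowing the model improves the worst-case deviation by at most a constant factor.

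*iii)* In each regime, exact safety costs at most a constant factor. What locality limits is agreement with the centralized trajectory.

The upper rates do not depend on linearity.

**Theorem 3 (Smooth nonlinear networks).** In the general model of Section II-A, suppose that
$$\mathsf F_i(x)+w_i=\phi_i(x_i)+\sum_jW_{ij}\phi_{ij}(x_i,x_j),$$
where $\|W\|\le1$ and each row of $W$ has at most $D$ nonzero entries. Fix $k\ge1$, $T\ge1$ and an integer $K\ge\max_i\dim x_i$. Assume that, within distance one of $x_s([0,T])$, the maps $\phi_i$, $\phi_{ij}$, $\nabla h_i$, $\alpha_i\circ h_i$ and $B_i\mathsf d_i$ are defined and have continuous derivatives of orders $0,\dots,k+2$ bounded by $K$.

Then there are $C=C(k,K,T)$ and causal filters $y_i\mapsto z_i$, using only $(B_i,h_i,\alpha_i,\delta,D,k,K)$, such that
$$\|\tilde x(t)\|\le C\delta\,G_k(\delta,D)\qquad(0\le t\le T)$$
for all noises with $\|\nu(t)\|\le\delta$, provided the right side is at most $1/2$. □

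## IV. Proofs

### A. Proof of Theorem 1

The proof first builds trees whose ideal dynamics generate every small spline on a fine grid. A counting argument then finds two splines that the root cannot distinguish, however the other filters act.

Take $r=1$ for part (a) and $r=10$ for part (b). Let $Q$ be the cardinal B-spline of degree $r+1$, supported on $[0,2\mu]$ with $\mu=(r+2)/2$. The following facts are standard [14]:
$$Q\ge0,\qquad\sum_{l\in\mathbb Z}Q(s-l)=1,\qquad\sum_{l\in\mathbb Z}(l+\mu)Q(s-l)=s.$$
Also, differentiating a B-spline series lowers its degree by one and replaces its coefficients by their first differences. Define
$$\mathcal V(\omega,a):=\Big\{t\mapsto\sum_la_lQ(\omega t-l):\ |a_l|\le a\Big\}.$$
Its members satisfy $|f^{(j)}|\le(2\omega)^ja$ for $j\le r+1$.

**Lemma 1 (Grid refinement).** Let $q\ge1$ be an integer and $L=3r+8$. For $f\in\mathcal V(q\omega,a)$, the derivative $f^{(r)}$ is a sum of $4Lq$ differences $[g]_+-[\bar g]_+$ with
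$$g,\bar g\in\mathcal V\big(\omega,(r+4)q(2q\omega)^ra\big).$$

*Proof.* Put $s=\omega t$ and $s_m=m/q$. Since $f^{(r)}$ is continuous and piecewise linear with knots $s_m$,
$$f^{(r)}=\sum_mb_m[q^{-1}-|s-s_m|]_+,\qquad|b_m|\le q(2q\omega)^ra.$$
Let $I_m=\{l:|l+\mu-s_m|\le2\mu+1\}$, and define
$$\chi_m=\frac1q\sum_{l\in I_m}Q(s-l),\qquad\psi_m=\sum_{l\in I_m}(l+\mu-s_m)Q(s-l).$$
Only indices with $|l+\mu-s|<\mu$ contribute at $s$. If $|s-s_m|\le\mu+1$, all of them lie in $I_m$, so $\chi_m=1/q$ and $\psi_m=s-s_m$. Otherwise, their coefficients $l+\mu-s_m$ have one sign and modulus greater than one, so $|\psi_m|\ge\chi_m$. Hence
$$[\chi_m-|\psi_m|]_+=[q^{-1}-|s-s_m|]_+\quad\text{for all }s.$$
Both $\chi_m$ and $\psi_m$ vanish for $|s-s_m|\ge3\mu+1=L/2$.

Divide the indices $m$ into $2Lq$ groups by their residue modulo $Lq$ and the sign of $b_m$. Within a group, the supports have disjoint interiors and the sets $I_m$ are disjoint. Summing over the group, put $\chi=\sum|b_m|\chi_m$ and $\psi=\sum|b_m|\psi_m$. Up to sign, the group contributes
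$$[\chi-|\psi|]_+=\big([\psi+\chi]_+-[\psi]_+\big)+\big([\psi-\chi]_+-[\psi]_+\big).$$
The coefficients of $\psi$ and $\psi\pm\chi$ have modulus at most $(2\mu+2)\sup|b_m|=(r+4)\sup|b_m|$. ∎

A *tree* will mean a network on a finite rooted tree with $w=0$ and $\|W\|\le1/4$, in which $W_{ij}\ne0$ only if $j$ is a child of $i$. It *generates* a set $\mathcal F$ if, for every $f\in\mathcal F$, some initial state in $[0,1]^N$ gives
$$e^t\eta_{\rm root}(x_s(t))=f(t)\quad\text{on }[0,1].$$
The weights do not depend on $f$, and the root's own initial state plays no role.

**Lemma 2 (Generation).**

(a) Let $r=1$ and $A=3520$. Let $q_1,\dots,q_k\le q$ be positive integers and $\omega_l=q_1\cdots q_l$. A tree of in-degree at most $88q$ generates $\mathcal V(\omega_k,a)$, where $a=A^{-k-1}\omega_k^{-2}\prod_{l=1}^k\omega_l^{-1}$.

(b) Let $r=10$. For each $k\ge1$, a tree of in-degree two generates $\mathcal V(2^k,2^{-Ck^2})$.

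*Proof.* By (2), $\frac d{dt}(e^tx_{s,i})=[e^t\eta_i(x_s)]_+$. Suppose a tree generates $\mathcal F$. Attach $2m$ copies of it to a new root, half with weight $1/(8m)$ and half with weight $-1/(8m)$. The new tree generates
$$\mathcal J_m\mathcal F:=\Big\{f:\ 8m|f(0)|\le1,\ \ 8m\dot f=\sum_{j=1}^m([g_j]_+-[\bar g_j]_+),\ \ g_j,\bar g_j\in\mathcal F\Big\}.$$
The value $f(0)$ is set by the initial state of one child of the new root.

A single node generates $\{0\}$. Since $g=[g]_+-[-g]_+$, the set $\mathcal J_1^{r+2}\{0\}$ contains all polynomials of degree at most $r+1$ with $|f^{(j)}(0)|\le8^{-j-1}$ for every $j$. Members of $\mathcal V(1,a_0)$ are polynomials on $[0,1]$. Thus $\mathcal V(1,a_0)$ is generated for some $a_0=a_0(r)\in(0,1]$, and $a_0=1/A$ works for $r=1$.

For (a), Lemma 1 gives, for $a\le1\le\omega$,
$$\mathcal J_{44q_l}\mathcal V(\omega,a)\supset\mathcal V\big(q_l\omega,\ a/(Aq_l^3\omega)\big).$$
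Iterating from $\mathcal V(1,1/A)$ proves the statement.

For (b), fix $a\le1$. The claim is that $\mathcal J_1^l\mathcal V(\omega,a)$ contains every $f$ with these two properties:

- $|f^{(j)}(0)|\le64^{-l}$ for $j<l$;
- $f^{(l)}$ is a sum of $2^{l-1}$ differences $[g]_+-[\bar g]_+$ with $g,\bar g\in\mathcal V(\omega,64^{-l}a)$.

The case $l=1$ is immediate. If $f$ has the properties for $l+1$, write $\dot f=f_1+f_2$, assigning half of the differences to each term and all initial data to $f_1$. Taylor's formula gives $|f_1|,|f_2|\le4\cdot64^{-l-1}$ on $[0,1]$. With $b=64^{-l}/2$, it follows that
$$8\dot f=[b+8f_1]_+-[b-8f_2]_+.$$
Both arguments have the properties for $l$, which proves the claim.

For $r=10$ and $q=2$, Lemma 1 uses $304\le2^9$ differences. Hence $\mathcal J_1^{10}\mathcal V(\omega,a)\supset\mathcal V(2\omega,c\,\omega^{-10}a)$ for $\omega\ge1$. Iterating proves (b). ∎

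**Lemma 3 (Indistinguishability).** Suppose a tree of in-degree at most $D/2$ generates $\mathcal V(\omega,\delta\omega)$. Then $R(\delta,D)\ge\delta(c\omega-1)$.

*Proof.* Take two copies of the tree, negate the root's weights in the second, and identify the two roots. This network belongs to $\mathcal N_D$. Fix any local filter for it, and let $E$ be its worst-case deviation on $[0,1]$ when only the root's sensor is noisy. One may assume $E<\infty$.

*Step 1: A family of small oscillations.* Let $\varphi=Q-Q(\cdot-1)$. Its primitive is the B-spline of the next degree, which is supported on $[0,r+3]$ and takes values in $[0,1]$. In particular, $\int[\varphi]_+=\int[-\varphi]_+=:\gamma>0$. Put $n=\lfloor\omega/(r+3)\rfloor$, and for $\pi\in\{0,1\}^n$ define
$$f_\pi(t)=\frac{\delta\omega}2\sum_{j=0}^{n-1}\pi_j\,\varphi(\omega t-(r+3)j)\in\mathcal V(\omega,\delta\omega).$$
With $d_H$ denoting Hamming distance,
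$$\Big|\int_0^t(f_\pi-f_{\pi'})\Big|\le\frac\delta2,\qquad\int_0^1[f_\pi-f_{\pi'}]_+=\frac{\gamma\delta}2\,d_H(\pi,\pi').\tag{6}$$

*Step 2: What the other filters can convey.* For each $\pi$, fix an initial state that generates $f_\pi$. In each copy, fix a noise-free closed-loop solution of the non-root nodes from this state, solving from the leaves upward. Any choice for the two copies extends to a solution of the whole network, so these solutions are within $E$ of the ideal ones. The first copy therefore contributes $f_\pi+b_\pi$ to $e^t\eta_{\rm root}(x)$, where $|b_\pi|\le eE/4\le E$.

Let $m=\lfloor8E/\delta\rfloor+1$. Label $\pi$ by the sequence
$$\Big\lfloor\frac4\delta\int_0^{l/m}b_\pi\Big\rfloor,\qquad l=0,\dots,m.$$
It starts at zero and changes by at most one per step, so there are at most $3^m$ labels. Words with the same label satisfy
$$\Big|\int_0^t(b_\pi-b_{\pi'})\Big|\le\frac\delta4+\frac{2E}m\le\frac\delta2\qquad(0\le t\le1).\tag{7}$$

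If $m\ge n/9$, then $E\ge\delta(n/72-1/8)$, which suffices. Otherwise, some label is shared by more than $2^ne^{-n/8}$ words. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ words. Thus some pair $\pi,\pi'$ satisfies (7) and $d_H(\pi,\pi')>n/4$.

*Step 3: Two experiments.* In both experiments, start the root at zero and the second copy in configuration $\pi'$. Start the first copy in configuration $\pi'$ in experiment 1, and in configuration $\pi$ in experiment 2. By (6), the ideal root state at time one is zero in experiment 1 and at least $\gamma\delta n/(8e)$ in experiment 2.

Let $x^1$ be a noise-free closed-loop root trajectory in experiment 1. Applying the same root input in experiment 2 gives
$$x^2(t)=x^1(t)+e^{-t}\int_0^t(f_\pi-f_{\pi'}+b_\pi-b_{\pi'}).$$
By (6) and (7), $|x^2-x^1|\le\delta$. Under the admissible noise $x^1-x^2$, the root measures $x^1$ and so does apply that input. Hence $x^2$ is a closed-loop trajectory of experiment 2, and
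$$2E+\delta\ge\frac{\gamma\delta n}{8e}.$$
Together with $n\ge\omega/(r+3)-1$, this proves the lemma. ∎

To prove part (a) of the theorem, put $q=\lfloor D/176\rfloor\ge2$ and $g=G(\delta,q)/A$. Since $G(\delta,q)\ge G(\delta,2)\to\infty$ as $\delta\to0$, the choice of $\delta_0$ makes $g$ larger than any prescribed absolute constant.

Choose $k$ with $q^{k-1}\le g<q^k$. Apply Lemma 2(a) with $q_1=\lfloor g/q^{k-1}\rfloor$ and $q_2=\dots=q_k=q$. Then $\omega:=\omega_k\in(g/2,g]$ and $\prod_{l=1}^k\omega_l=\omega^kq^{-k(k-1)/2}$. Therefore
$$\frac a\omega=A^{-k-1}\,\delta\left(\frac{G_k(\delta,q)}\omega\right)^{k+3}\ge\delta,$$
and Lemma 3 gives (a).

For part (b), apply Lemmas 2(b) and 3 with $k=\lfloor c\sqrt\Lambda\rfloor$, taking $c$ small enough that $2^{-Ck^2}\ge2^k\delta$. ∎

### B. Proof of Proposition 1

If $f$ has a Lipschitz derivative on an interval, then on that interval
$$\text{mass of }([f]_+)''\le2\sup|f'|+2\int|f''|.\tag{8}$$
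Indeed, choose $u$ with $u''=|f''|$. The function $[f]_++u=\max\{f+u,u\}$ is convex, and its slope increases by at most $2\sup|f'|+\int|f''|$. Subtracting $u$ gives (8).

**Lemma 4 (Rectification).** If $f$ has a Lipschitz derivative on $I$ and $d\ge2$, then
$$e_2(f;2n,d)\le\frac1n\,e_3(f;n,d),\qquad e_2([f]_+;12dn,d)\le\frac{30d}n\,e_3(f;n,d).$$

*Proof.* Take a partition and polynomials admissible for $e_3(f;n,d)$. Refine the partition into at most $2n$ intervals $J$ of length at most $1/n$. Let $v_J$ be the mass of $(f-P_J)'''$ on $J$, and put $\theta_J=v_J/n$. After adding a quadratic to $P_J$,
$$\sup_J|(f-P_J)'|\le\theta_J,\qquad\int_J|(f-P_J)''|\le\theta_J.$$
Summing over $J$ gives the first inequality.

Next, cut $J$ at the zeros of those polynomials among $P_J''$ and $P_J'\pm\theta_J$ that are not identically zero. This gives at most $3d$ subintervals. On the interior of each, $P_J'$ is monotone and one of two cases holds.

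- If $|P_J'|>\theta_J$, then $f$ is strictly monotone. After at most one more cut, $[f]_+$ equals $f$ or zero on each part. Approximating it by $P_J$ or zero costs at most $\theta_J$.
- If $|P_J'|\le\theta_J$, then $|f'|\le2\theta_J$ and $\int|f''|\le3\theta_J$ there. By (8), approximating $[f]_+$ by zero costs at most $10\theta_J$.

Altogether there are at most $12dn$ pieces, and the cost is at most $30d\sum_J\theta_J$. ∎

The proposition follows from the claim
$$e_3(x_{s,i};n,k+1)\le M_kn^{1-k}\quad\text{for all }i,n,\tag{9}$$
where $M_1=4$ and $M_{k+1}=(28(k+1))^{k+1}D^{k-1}M_k$.

Along (2), one has $\|\dot x_s\|\le1$, $\|\dot\eta\|\le\frac12$, $\|\ddot x_s\|\le\frac32$ and $\|\ddot\eta\|\le\frac34$. By (2) and (8), $x_{s,i}'''$ has mass at most $4$ on $I$. This proves (9) for $k=1$.

Assume (9) for $k$, and put $d=k+1$. Approximate each in-neighbor of $i$ with $\lceil n/D\rceil$ pieces. The common refinement has at most $D(\lceil n/D\rceil-1)+1\le n$ pieces, so
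$$e_3(\eta_i(x_s);n,d)\le\tfrac12M_kD^{k-1}n^{1-k}.\tag{10}$$
Lemma 4, applied to the two terms in (2), gives
$$e_3(x_{s,i};14dn,d+1)=e_2(\dot x_{s,i};14dn,d)\le16d\,M_kD^{k-1}n^{-k}.$$
For $n'\ge14d$, take $n=\lfloor n'/(14d)\rfloor\ge n'/(28d)$ to obtain (9) for $k+1$ and $n'$. For $n'<14d$, the mass bound $4$ suffices. This completes the induction.

The recursion gives $M_kD^{k-1}\le M$, so (10) implies (3). ∎

### C. Proof of Theorem 2

*Step 1: Most windows are good.* Let $\mathcal B_{i,j}$ be the set of times $t$ such that either $t<\tau_j$, or no polynomial of degree at most $k+1$ is uniformly within $\delta/\tau_j$ of $\eta_i(x_s)$ on $[t-\tau_j,t]$. Put
$$\lambda_j=M\tau_j^3/\delta\le2^{-3j}\tau_0^{-k}.$$

Fix an interval $I'\subset[0,\infty)$ of length $1/2$. Since $\tau_0\le1/2$, the windows with $t\in I'$ and $t\ge\tau_j$ all lie in one unit interval. Apply (3) there with $n$ pieces.

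The times whose window contains a partition point in its interior have measure at most $(n-1)\tau_j$. On any other window, Taylor's formula gives polynomial approximation error at most $\tau_j^2$ times the mass of the remainder's third derivative on that window. By Fubini's theorem and Markov's inequality, this mass exceeds $\delta/\tau_j^3$ for a set of times of measure at most $\tau_j\lambda_jn^{1-k}$.

Choose $n=\lceil\lambda_j^{1/k}\rceil$ and include the times $t<\tau_j$. This gives
$$|\mathcal B_{i,j}\cap I'|\le\tau_j(1+2\lambda_j^{1/k}).$$
Define
$$\rho_i(t):=10\kappa\delta\Big(\frac1{\tau_0}+\sum_{j=0}^{j_{\max}}\frac2{\tau_j}\mathbf 1_{\mathcal B_{i,j}}(t)\Big).$$
One has $\sum_j\lambda_j^{1/k}\le2k/\tau_0$. Since $1/\delta\le\tau_0^{-k-3}$, also $j_{\max}+1\le Ck/\tau_0$. Consequently,
$$\int_a^b\rho_i\le\varrho:=Ck^3\delta/\tau_0\qquad\text{whenever }b-a\le1.\tag{11}$$

*Step 2: Estimation in closed loop.* Consider an interval $[0,T]$ on which $X:=\sup\|\tilde x\|\le1$, so that $\|\eta(x)\|\le3/2$. Let
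$$\Omega:=\sup\{\|\tilde x(t)-\tilde x(t')\|:\ t,t'\in[0,T],\ |t-t'|\le\tau_0\}.$$
By (1), the estimate (4) is within $3\kappa\delta/\tau$ of $\mathcal L_\tau(\eta_i(x))(t)$, where
$$\mathcal L_\tau f(t):=\frac1\tau\sum_lc_l\int_{t-\theta_l\tau}^tf.$$
This functional returns $f(t)$ for polynomials of degree at most $k+1$, and it is bounded by $\kappa\sup_{[t-\tau,t]}|f|$. Writing $\eta(x)=\eta(x_s)+W\tilde x$ gives
$$|\hat\eta_{i,\tau_j}(t)-\eta_i(x(t))|\le\frac{5\kappa\delta}{\tau_j}+\frac{\kappa\Omega}2\qquad(t\notin\mathcal B_{i,j}).\tag{12}$$

If $t\ge\tau_{j_{\max}}$, then $t\notin\mathcal B_{i,j_{\max}}$, because $|\eta_i(x_s)|\le1\le\delta/\tau_{j_{\max}}$. Let $j^*$ be the least index such that $t\notin\mathcal B_{i,j}$ for all $j\ge j^*$. By (12), the error after projection $j^*$ is at most $10\kappa\delta/\tau_{j^*}+\kappa\Omega/2$.

If a number $\eta$ is within $b$ of an interval, projecting any $v$ onto that interval leaves it within $\max\{|v-\eta|,b\}$ of $\eta$. The later projections therefore preserve the error bound. Either $j^*=0$ or $t\in\mathcal B_{i,j^*-1}$, so
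$$|\hat\eta_i-\eta_i(x)|\le\rho_i+\kappa\Omega/2.\tag{13}$$
For $t<\tau_{j_{\max}}$, (13) also holds, since $\hat\eta_i=0$ and $\rho_i\ge20\kappa$.

*Step 3: Safety.* If $x_i\le0$, then $p_i\ge2$, and (1) gives $\dot x_i\ge1/2$. Hence $x\ge0$ on $[0,T]$.

Write
$$\dot x_i=-x_i+[\eta_i(x)]_++\Delta_i+p_i,\qquad\Delta_i:=[-\hat\eta_i]_+-[-\eta_i(x)]_+.$$
The term $p_i$ vanishes when $x_i\ge3\delta$. On an interval $[a,b]\subset[0,T]$ of length at most one, either $p_i\equiv0$ or there is a last time $b'$ with $x_i(b')\le3\delta$. In the latter case,
$$3\delta\ge x_i(b')\ge\int_a^{b'}e^{-(b'-s)}(p_i+\Delta_i)\,ds.$$
Thus $\int_a^bp_i\le e\,(3\delta+\int_a^b|\Delta_i|)$. By (11) and (13),
$$\int_a^b|\Delta_i+p_i|\le C\big(\varrho+\kappa\Omega(b-a)\big).\tag{14}$$

*Step 4: Deviation.* The error obeys
$$\dot{\tilde x}_i=-\tilde x_i+\big([\eta_i(x)]_+-[\eta_i(x_s)]_+\big)+\Delta_i+p_i,$$
and the term in parentheses has modulus at most $X/2$. Use (14), first in the variation-of-constants formula and then on intervals of length $\tau_0$. This yields
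$$X\le\tfrac12X+C(\varrho+\kappa\Omega),\qquad\Omega\le\tfrac32\tau_0X+C(\varrho+\kappa\tau_0\Omega),$$
with constants independent of $C_0$. Since $\kappa\tau_0\le1/C_0$, a sufficiently large $C_0$ gives $\Omega\le C\varrho$. Therefore
$$X\le C\kappa\varrho\le Ck^7(28k)^{k/2}\delta G_k\le(Ck)^k\delta G_k.$$
If the last quantity is less than one, continuity shows that $\|\tilde x\|$ never reaches one. Both conclusions then hold for all time.

Otherwise, use $z_i=p_i$. While $\|x\|\le2$, the argument of Step 3 gives $x\ge0$. For $x_i\ge1$, one has $p_i=0$ and $\dot x_i\le-x_i+(\|x\|+1)/2$. Hence $[0,1]^N$ is invariant and $\|\tilde x\|\le1$. ∎

### D. Proof of Corollary 1

Since $G_{k+1}^{k+4}=G_k^{k+3}D^k$,
$$G_{k+1}\le G_k\iff D^k\le G_k\iff D^{k(k+7)/2}\le1/\delta.$$
The index $k$ in (a) therefore minimizes $G_k$, and $D^{k-1}\le G(\delta,D)<D^k$. The upper bound is Theorem 2.

For the lower bound with $D\ge352$, let $q=\lfloor D/176\rfloor$, so that $q\ge D/352$ and $q^{10}\ge D$. Let $k'$ be the index in (a) with $q$ in place of $D$. Then
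$$q^{k'-1}\le G(\delta,q)\le G(\delta,D)<q^{10k}.$$
Hence $k'\le10k$ and $G(\delta,q)\ge352^{-5k}G(\delta,D)$, and Theorem 1(a) applies. For $4\le D<352$, Theorem 1(b) gives $R\ge\delta\ge352^{-k}\delta G$.

For (b), combine Theorem 1(b) with the estimate
$$\ln(R/\delta)\le k\ln(Ck)+\tfrac k2\ln D+\Lambda/k$$
from Theorem 2, taking $k=\lceil\sqrt{\Lambda/\ln\Lambda}\,\rceil$.

In (c), the index in (a) satisfies $k\sim\sqrt{2\Lambda/\ln D}\to\infty$. Thus $\ln G\sim k\ln D$, while $k\ln(Ck)=o(k\ln D)$. ∎

### E. Proof of Theorem 3

Constants now depend on $k$ and $K$, and in the last step on $T$.

*Step 1: Structure.* Call a function *pairwise* if it has the form $\varphi(x_i)+\sum_jW_{ij}\varphi_j(x_i,x_j)$, with all the functions bounded in $C^{k+2}$. The function $\eta_i$ is pairwise. For a coordinate $b$ of $B_i\mathsf d_i$,
$$b[-\eta_i]_+=[-(b+K)\eta_i]_+-[-K\eta_i]_+.$$
Each coordinate of $\dot x_s$ therefore equals $g_0+[g_1]_+-[g_2]_+$ for pairwise $g_0,g_1,g_2$. It follows that $\dot x_s$ and $\ddot x_s$ are bounded. By (8), each coordinate of $x_s'''$ has bounded mass on unit subintervals of $[0,T]$.

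*Step 2: Regularity.* Suppose that, for some $l\le k$, $d\ge2$ and $M'\ge1$, every coordinate of $x_s$ satisfies $e_3(\cdot\,;n,d)\le M'n^{1-l}$ for all $n$. Step 1 gives this for $l=1$.

Let $\xi=(x_{s,i},x_{s,j})$. Merge the partitions for its coordinates with a uniform grid. This gives at most $(2K+1)n$ intervals $J$ of length at most $1/n$. On each, $\xi=P+u$ with $P$ polynomial, and the masses $v_J$ of $u'''$ sum to at most $CM'n^{1-l}$. Replacing $P$ by zero when this lowers $v_J$ ensures $v_J\le C$.

Let $\|f\|_J$ be the sum of the suprema of $|f|,|f'|,|f''|$ and the mass of $f'''$ on $J$. Then $\|fg\|_J\le C\|f\|_J\|g\|_J$. Adjusting $P$ by a quadratic gives $\|u\|_J\le Cv_J$.

Let $\varphi$ be bounded in $C^{k+2}$, and let $\Theta$ be its Taylor polynomial of degree $l+1$ at a point $\xi_0\in\xi(J)$. Since $\|\xi-\xi_0\|_J\le C$, the product inequality gives
$$\|\Theta(\xi)-\Theta(P)\|_J\le Cv_J.$$
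For $p\le3$, the derivatives of order $p$ of $\varphi-\Theta$ are $O(|J|^{l+2-p})$ along $\xi$. By the chain rule, $((\varphi-\Theta)\circ\xi)'''$ has mass at most $C|J|^l$ on $J$. Summing over $J$ and rescaling $n$ yields
$$e_3(\varphi\circ\xi;n,(l+1)d)\le CM'n^{1-l},$$
where Step 1 covers $n\le2K$.

As in (10), pairwise functions then satisfy this bound with $CM'D^{l-1}$ in place of $CM'$. Lemma 4 gives the hypothesis for $l+1$, with constant $CM'D^{l-1}$. Induction proves (3) with $M=CD^{k(k-1)/2}$ and with a degree $d_k$, depending only on $k$, in place of $k+1$.

*Step 3: The filter.* Let $U=U(K)$ bound $|\eta_i(x_s)|$, and set
$$z_i=\mathsf d_i(y_i)\sigma_i,\qquad\sigma_i=\min\{[-\hat\eta_i]_+,U\}.$$
Compute $\hat\eta_i$ as before, with $d=d_k+1$, the new $M$, and projection radii $C\delta/\tau_j$. Replace the bracket in (4) by
$$h_i(y_i(t))-h_i(y_i(t-\theta_l\tau))+\int_{t-\theta_l\tau}^t\big(\alpha_i(h_i(y_i))-\sigma_i\big).$$

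Put $X(t)=\sup_{[0,t]}\|\tilde x\|$. While $X(t)\le1/2$, one has $\nabla h_i(x_i)^\top B_i\mathsf d_i(y_i)=1+O(\delta)$. The new bracket is therefore within $C\delta$ of $\int_{t-\theta_l\tau}^t\eta_i(x)$. Steps 1 and 2 of Section IV-C apply with $\Omega\le2X(t)$, and give
$$\big|\sigma_i-[-\eta_i(x_s)]_+\big|\le C(\rho_i(t)+X(t)).$$
Integrating each coordinate of the error equation and using (11),
$$X(t)\le C\delta G_k+C\int_0^tX.$$
Grönwall's inequality gives the bound. After doubling the constant, the hypothesis that the bound is at most $1/2$ prevents $X$ from reaching $1/2$, so the argument applies on all of $[0,T]$. ∎

## V. Illustrative Regimes

The first four cases of Corollary 1(a) are listed below. Adjacent rates agree at their common boundary.

| $k$ | In-degree bound | Order of $R(\delta,D)$ |
|---|---|---|
| 1 | $D>\delta^{-1/4}$ | $\delta^{3/4}$ |
| 2 | $\delta^{-1/9}<D\le\delta^{-1/4}$ | $\delta^{4/5}D^{1/5}$ |
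| 3 | $\delta^{-1/15}<D\le\delta^{-1/9}$ | $\delta^{5/6}D^{1/2}$ |
| 4 | $\delta^{-1/22}<D\le\delta^{-1/15}$ | $\delta^{6/7}D^{6/7}$ |

The index $k$ reflects the number of refinement stages in Lemma 2. Each stage multiplies the frequency by up to a constant times $D$, at a cost in amplitude. A dense network reaches the hardest frequency, of order $\delta^{-1/4}$, in one stage. Sparser networks need longer cascades and lose more amplitude along the way.

## VI. Concluding Remarks

For the linear class $\mathcal N_D$, this paper determined the best accuracy of local safety filters under bounded noise, up to a constant factor in each regime. A model-free, exactly safe filter attains these rates, and full knowledge of the model does not improve them.

For fixed $D$, the bounds on $\ln(R/\delta)$ still differ by a factor of order $\sqrt{\ln\Lambda}$. The constants are large and have not been optimized. Input limits are not considered, and Theorem 3 bounds the deviation without asserting exact safety.
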